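# The Alvarez–Attouch Theorem for the Inertial Proximal Point Algorithm Characterizes Hilbert Spaces among Smooth, Strictly Convex and Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the proximal point algorithm with inertial term $x_n+\alpha(x_n-x_{n-1})$ and resolvent $(J+rS)^{-1}J$ in smooth, strictly convex and reflexive Banach spaces, with no hybrid projection step. In Hilbert spaces it converges weakly when $0\le\alpha<1/3$. We prove that in every other such space, and for every $\alpha\in(0,1)$, it fails to converge weakly for some affine maximal monotone operator with a unique zero and some step sizes taking finitely many positive values. In infinite-dimensional $L_p$ spaces, $1<p<\infty$, $p\ne2$, we prove more: for every $\alpha\in(0,1)$ and every constant step size, some maximal monotone operator with a unique zero produces a nonconstant periodic orbit.

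*Keywords:* Inertial algorithm, Maximal monotone operators, Generalized mixed equilibrium problems, Characterization of Hilbert spaces

## 1. Introduction

Inertial methods go back to Polyak [1]. They apply the basic step of an algorithm at a point extrapolated from the last two iterates, in the hope of faster convergence.

Let $E$ be a smooth, strictly convex and reflexive real Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Given $\Psi:C\times C\to\mathbb R$, $\Phi:C\to E^*$ and $\varphi:C\to\mathbb R$, the generalized mixed equilibrium problem asks for $x\in C$ with
$$\Psi(x,y)+\langle y-x,\Phi x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.$$
Under the usual monotonicity conditions [2] it is treated by resolvents, in the same way as the inclusion $0\in Sx$ for a maximal monotone operator $S\subset E\times E^*$.

The proximal point algorithm [3, 4] for this inclusion iterates the resolvents $J_r=(J+rS)^{-1}J$. In 2001, Alvarez and Attouch [5] studied its inertial form
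$$x_{n+1}=J_{r_n}\big(x_n+\alpha(x_n-x_{n-1})\big).\tag{1}$$
They proved weak convergence in Hilbert spaces for $0\le\alpha<1/3$ and $\inf r_n>0$. Attouch and Cabot [6] treated relaxed versions. For $\alpha=0$, Kamimura, Kohsaka and Takahashi [7] proved weak convergence in uniformly convex and uniformly smooth spaces whose duality mapping is weakly sequentially continuous.

For $\alpha>0$ in Banach spaces, Chidume *et al.* [8, 9] obtained convergence by adding a hybrid projection step. In 2022, Umar, Kabir and Haruna [10] considered the following scheme, where $T_r$ is the resolvent of an equilibrium problem and $\Pi^f$ is the generalized $f$-projection:
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ u_n=J^{-1}(\beta_nJw_n+(1-\beta_n)JJ_{r_n}w_n),\\ z_n=T_{r_n}u_n,\\ C_{n+1}=\{z\in C_n:\phi(z,z_n)\le\phi(z,w_n)\},\\ x_{n+1}=\Pi^f_{C_{n+1}}x_0.\end{cases}\tag{2}$$
Their theorem asserts strong convergence for arbitrary $\alpha_n\in(0,1)$, when $r_n\to\infty$ and $\limsup\beta_n<1$.

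The last two lines of (2) require a minimization under a growing number of constraints, and they discard $z_n$ as an iterate. It is natural to ask whether they are needed when the inertia is small. If the equilibrium problem is trivial, then $T_r$ is the generalized projection $\Pi_C$. Deleting the two lines and fixing the parameters leaves
$$\begin{cases}x_0,x_1\in C,\\ w_n=x_n+\alpha(x_n-x_{n-1}),\\ u_n=J^{-1}(\beta Jw_n+(1-\beta)JJ_{r_n}w_n),\\ x_{n+1}=\Pi_Cu_n,\quad n\ge1,\end{cases}\tag{3}$$
where $D(S)\subset C$. For $\beta=0$ this is (1).

Motivated by this question, we prove that no positive constant inertia is safe outside Hilbert spaces. For every $\alpha\in(0,1)$ and $\beta\in[0,1)$, scheme (3) can fail in every non-Hilbert space $E$, with suitably chosen step sizes bounded above and away from zero (Theorem 3.1). In infinite-dimensional $L_p$, $p\ne2$, it can fail with any constant step size (Theorem 3.2). All our examples lie in finite-dimensional subspaces, where the same scheme with $\alpha=0$ converges by [7].

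It is known that large inertia can cause divergence in Hilbert spaces [11]. Lessard, Recht and Packard [12] exhibited a cycle of the heavy ball method. The idea of prescribing a symmetric cycle and then interpolating it appears in Goujaud, Taylor and Dieuleveut [13]. Those examples are Euclidean and need sufficiently large parameters. Ours work for arbitrarily small $\alpha$ and come from the nonlinearity of $J$.

## 2. Preliminaries

Throughout, $E$ is a smooth, strictly convex and reflexive real Banach space, and
$$\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2.$$
The generalized projection $\Pi_Cx$ minimizes $\phi(\cdot,x)$ over $C$. It is the point $z\in C$ with $\langle z-y,Jx-Jz\rangle\ge0$ for all $y\in C$ [14]. A monotone operator $S$ is maximal if and only if $J+S$ is onto [15].

We say that $\ell_p$ is *finitely representable* in $E$ if, for all $d$ and $\varepsilon>0$, some subspace of $E$ is $(1+\varepsilon)$-isomorphic to $\ell_p^d$.

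**Remark 2.1.** Let $F$ be a finite-dimensional subspace of $E$.

i. The duality mapping of $F$ is $J_Fx=(Jx)|_F$. It is a homeomorphism onto $F^*$, and $J_F(tx)=tJ_Fx$ for real $t$.

ii. $J_F$ and $J_F^{-1}$ are the gradients of $\frac12\|\cdot\|^2$ on $F$ and on $F^*$.

iii. If $E$ is not a Hilbert space, then it contains a non-Euclidean plane [16].

**Lemma 2.2** (see [5]). *Let $E$ be a Hilbert space, $S$ maximal monotone with $S^{-1}0\neq\emptyset$, $0\le\alpha<1/3$ and $\inf r_n>0$. Then every sequence satisfying (1) converges weakly to a zero of $S$.*

**Lemma 2.3** (see [17]). *Let $E$ be infinite-dimensional, $p_E$ the supremum of its Rademacher types and $q_E$ the infimum of its cotypes. Then $\ell_{p_E}$ and $\ell_{q_E}$ are finitely representable in $E$.*

**Lemma 2.4** (see [18, Theorem 25.7]). *If differentiable convex functions on $\mathbb R^d$ converge pointwise to a differentiable function, then their gradients converge uniformly on bounded sets.*

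The next lemma reduces our problem to finite dimensions.

**Lemma 2.5.** *Let $F\subset E$ be finite-dimensional and $A:F\to F^*$ continuous and monotone. Put*
$$Sx=\{x^*\in E^*:x^*|_F=Ax\}\ \ (x\in F),\qquad Sx=\emptyset\ \ (x\notin F).$$
*Then $S$ is maximal monotone and $S^{-1}0=A^{-1}0$. For $C=F$, scheme (3) reads $x_{n+1}=Q_{r_n}w_n$, where*
$$J_FQ_rw=J_Fw-(1-\beta)rAv,\qquad J_Fv+rAv=J_Fw.\tag{4}$$
*The points $v$ and $Q_rw$ depend continuously on $(r,w)\in[0,\infty)\times F$, and $Q_0$ is the identity.*

**Proof.** The map $J_F+rA$ is continuous, strictly monotone and coercive, hence bijective. If $J_Fv+rAv=x^*|_F$ and $r>0$, then $x^*\in Jv+rSv$. So $S$ is maximal monotone, and $J_rw$ is the point $v$ in (4). Since $J_F\Pi_Fu=(Ju)|_F$, the formula for $x_{n+1}$ follows. Finally $\|v\|\le\|w\|+r\|A0\|$, and this bound together with uniqueness gives continuity. ∎

**Lemma 2.6.** *Suppose that $y_1,\dots,y_N,a_1,\dots,a_N\in\mathbb R^d$ satisfy $\langle y_n-y_m,a_n-a_m\rangle>0$ for $n\ne m$. Then there is a Lipschitz, strongly monotone map $A:\mathbb R^d\to\mathbb R^d$ with $Ay_n=a_n$ for all $n$. It has exactly one zero.*

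**Proof.** We use Minty's parametrization [19]. The map $y_n+a_n\mapsto y_n-a_n$ has Euclidean Lipschitz constant $k<1$. By Kirszbraun's theorem [20] it extends to a $k$-Lipschitz map $T$ of $\mathbb R^d$. Then $(I+T)/2$ is a bi-Lipschitz bijection, so
$$A\Big(\frac{u+Tu}2\Big)=\frac{u-Tu}2$$
defines a Lipschitz map with $Ay_n=a_n$. For two parameters $u,u'$, the inner product of the increments of the argument and the value is at least $(1-k^2)|u-u'|^2/4$. Hence $A$ is strongly monotone. Its zero is the fixed point of $T$. ∎

## 3. Nonconvergence Theorems

**Theorem 3.1.** *Let $E$ be a smooth, strictly convex and reflexive real Banach space which is not a Hilbert space. Let $\alpha\in(0,1)$ and $\beta\in[0,1)$. Then there exist a two-dimensional subspace $C$, a maximal monotone operator $S$ with affine graph, domain $C$ and exactly one zero, a sequence $\{r_n\}$ taking finitely many positive values, and points $x_0=x_1\in C$, such that the sequence generated by (3) does not converge weakly.*

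**Proof.** Let $F\subset E$ be a non-Euclidean plane, and write $J$ for $J_F$. We apply Lemma 2.5 to
$$Ax=R(x-z),$$
where $z\in F\setminus\{0\}$ and $R:F\to F^*$ is a linear bijection with $\langle x,Rx\rangle=0$ for all $x$. Both are chosen in Step 1. Put
$$H(x)=\tfrac12\|x\|^2-\langle z,Jx\rangle,\qquad\lambda=\frac1{1-\alpha},\qquad M_rx=x+\lambda(Q_rx-x).$$
Note that $H(z)<0$. We call $x\mapsto M_rx$, with $r>0$, a *move*. As Step 3 shows, a move is the limiting effect of one step of size $r$ followed by many negligible steps.

The plan is to find one move that increases $H$, and to show that its starting point can be revisited with arbitrarily small loss.

*Step 1. We can choose $R$, $z$, $\hat x$ and $\hat r>0$ so that $0<H(\hat x)<H(M_{\hat r}\hat x)$.*

We first claim that for some $b\ne0$ the function $g=\langle b,J\,\cdot\rangle$ admits points $x,y$ with
$$g(x)=g(y)=1<g(x+\lambda(y-x)).\tag{5}$$
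Suppose not, and fix $b\ne0$. The function $g$ is continuous, odd and homogeneous, and its zero set is a line. Thus $\{g>0\}$ is an open half-plane.

Let $g(x)=g(x')=1$ and put $y_t=\alpha x+(1-\alpha)tx'$. Then $g(y_t)\to\infty$ as $t\to\infty$. If $g(y_1)<1$, then $g(y_t)=1$ for some $t>1$. Since $x+\lambda(y_t-x)=tx'$, this gives (5). Hence
$$g(\alpha x+(1-\alpha)x')\ge1\quad\text{whenever }g(x)=g(x')=1.$$
So no segment has $g=1$ at its ends and $g<1$ throughout its interior. It follows that $\{g\ge1\}$ is convex, and by homogeneity $g$ is concave on the half-plane.

On each line parallel to the boundary of the half-plane, $g$ is concave and positive, hence constant. Therefore $g$ is linear. As $b$ was arbitrary, $J$ is linear and $\|x\|^2=\langle x,Jx\rangle$ is a quadratic form. This contradiction proves the claim.

Take $b,x,y$ as in (5). The functional $Jy-Jx$ is nonzero and annihilates $b$, so we can choose $R$ with $Jy-Jx=-(1-\beta)Rb$. Let $z=-Lb$ and $r=1/L$, with $L>0$ large. For $w=x$, the point $v$ in (4) solves $Jv+Rv/L=Jx-Rb$, so $\|v\|\le\|Jx-Rb\|$. Consequently
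$$JQ_rx=Jx-(1-\beta)(Rv/L+Rb)\longrightarrow Jy\quad(L\to\infty).$$
Also $H/L\to g$ uniformly on bounded sets. By (5), Step 1 holds with $\hat x=x$ and $\hat r=1/L$ for large $L$.

We now fix these data, and put $h=H(\hat x)>0$ and $\Lambda=\{H=h\}$.

*Step 2. From every point of $\Lambda$, finitely many moves lead to a point with $H>h$.*

Fix a Euclidean structure on $F$, with polar coordinates $x=\rho e(\theta)$. On each ray, $H$ is a quadratic in $\rho$ which takes every positive value exactly once. Hence $(\theta,H)$ are continuous coordinates on $\{H>0\}$, and $K=\{h/2\le H\le2h\}$ is a compact annulus containing neither $0$ nor $z$. On $K$,
$$\langle x-z,Jx\rangle=H(x)+\tfrac12\|x\|^2\ge h/2.\tag{6}$$

Put $G(\theta)=Je(\theta)$, so that $Jx=\rho G(\theta)$. Over one period, $G(\theta)/\|e(\theta)\|$ runs once around the unit sphere of $F^*$, which is a rectifiable curve. So $G$ is continuous and locally of bounded variation. Let $\mu$ be the sum of Lebesgue measure and the variation measure of $G$. It has no atoms.

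Below, $c$ denotes positive constants depending only on the fixed data, and $o(1)$ tends to zero as $r\to0$, uniformly for $x\in K$. Let $x\in K$, $y=Q_rx$ and $x'=M_rx$ have polar coordinates $(\rho,\theta)$, $(\rho_y,\theta_y)$ and $(\rho',\theta')$.

By (4), $Jy-Jx=-(1-\beta)rR(v-z)$ with $v=x+o(1)$. Since $\langle x-z,R(x-z)\rangle=0$, for small $r>0$ we have
$$y\ne x,\qquad\langle x-z,Jy-Jx\rangle=o(1)\|Jy-Jx\|.\tag{7}$$
Insert $Jy-Jx=(\rho_y-\rho)G(\theta)+\rho_y(G(\theta_y)-G(\theta))$ into (7). Using (6), we get
$$|\rho_y-\rho|\le c\|G(\theta_y)-G(\theta)\|.\tag{8}$$
In particular $\theta_y\ne\theta$. By connectedness, the sign of $\theta_y-\theta$ is the same for all $x\in K$ and all small $r>0$. We orient the plane so that it is positive.

Since $y=\alpha x+(1-\alpha)x'$, we have $\theta<\theta_y<\theta'$ and $\rho_y\sin(\theta_y-\theta)=(1-\alpha)\rho'\sin(\theta'-\theta)$. Thus
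$$\theta_y-\theta=(1-\alpha+o(1))(\theta'-\theta).\tag{9}$$
Put $m=\mu([\theta,\theta'])$. By (8),
$$\|x'-x\|+\|Jx'-Jx\|+\|Jy-Jx\|\le cm.\tag{10}$$
Smoothness of the Euclidean norm away from zero gives $\rho'-\rho=\lambda(\rho_y-\rho)+o(1)m$.

As a function of $Jx$, the function $H$ is $C^1$ with gradient $x-z$. Together with (7), this yields
$$\begin{aligned}H(x')-H(x)&=\langle x-z,\,Jx'-Jx-\lambda(Jy-Jx)\rangle+o(1)m\\&=\big\langle\rho(x-z),\,G(\theta')-G(\theta)-\lambda(G(\theta_y)-G(\theta))\big\rangle+o(1)m.\end{aligned}\tag{11}$$

The function $G$ may be singular, so the main term in (11) need not be $o(1)m$. We control it by averaging over the position of a grid of angles.

Fix a small $\delta<\min\{\alpha,1-\alpha\}$. Choose $\bar r>0$ so that, for $0<r\le\bar r$, the estimates above hold and the $o(1)$ terms in (9) and (11) have modulus at most $\delta$. The advance $\theta'-\theta$ is continuous in $(x,r)$, vanishes at $r=0$, and has a positive minimum $\bar\ell$ on $K\times\{\bar r\}$. So from any point of $K$, any advance in $(0,\bar\ell]$ is achieved by a move with $r\le\bar r$.

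Let $I=[\theta_-,\theta_+]$ satisfy $0<\mu(I)\le\delta$. Start at a point with angle $\theta_-$ and $3h/4\le H\le h$. Take a large integer $k$, put $\ell=(\theta_+-\theta_-)/k\le\bar\ell$, and let $\tau\in(0,\ell)$. Move successively to the angles
$$\theta_i=\theta_-+\tau+i\ell\quad(0\le i\le k-1),$$
and then to $\theta_+$. By (10) and induction, all these points lie within $c\delta$ of the starting point, and hence in $K$ if $\delta$ is small.

Let $\zeta$ be the value of $\rho(x-z)$ at the starting point, and put $\gamma(\theta)=\langle\zeta,G(\theta)\rangle$. Replacing $\rho(x-z)$ by $\zeta$ in (11) causes a total error of at most $c\delta\mu(I)$. By (9), the total change of $H$ is therefore at least
$$\begin{aligned}&\gamma(\theta_+)-\gamma(\theta_-)-\lambda\sum_{i=0}^{k-2}\big[\gamma(\theta_i+(1-\alpha)\ell)-\gamma(\theta_i)\big]\\&\quad-c\sum_{i=0}^{k-2}\mu\big([\theta_i+(1-\alpha-\delta)\ell,\ \theta_i+(1-\alpha+\delta)\ell]\big)-c\delta\mu(I)-c\varepsilon_k.\end{aligned}\tag{12}$$
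Here $\varepsilon_k$ is the largest measure of a subinterval of $I$ of length $\ell$. It accounts for the first and last moves, and $\varepsilon_k\to0$ as $k\to\infty$.

Average (12) over $\tau\in(0,\ell)$. The first sum has average
$$\frac1\ell\int_{\theta_-}^{\theta_+-\ell}\big[\gamma(\theta+(1-\alpha)\ell)-\gamma(\theta)\big]d\theta\longrightarrow(1-\alpha)\big(\gamma(\theta_+)-\gamma(\theta_-)\big)\quad(k\to\infty),$$
because $\gamma$ is continuous. The second sum has average at most $2\delta\mu(I)$, by Fubini's theorem. Since $\lambda(1-\alpha)=1$, some choice of $k$ and $\tau$ crosses $I$ with a loss in $H$ of at most $c\delta\mu(I)$.

Now start at any point of $\Lambda$. Divide the angular interval from this point forward to $\hat x$ into such intervals $I$, and cross them in turn. If $H>h$ after one of them, we are done. Otherwise $h-c\delta\le H\le h$ after each of them, so for small $\delta$ the construction can be continued to the end.

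The final point has the angle of $\hat x$ and satisfies $h-c\delta\le H\le h$. Hence it tends to $\hat x$ as $\delta\to0$. By Step 1 and continuity, for small $\delta$ the move $M_{\hat r}$ takes it to a point with $H>h$.

*Step 3. Construction of $\{r_n\}$.*

Describe the iteration by the state $(x,d)=(x_n,x_n-x_{n-1})$. A step of size $r\ge0$ gives
$$x^+=Q_r(x+\alpha d),\qquad d^+=x^+-x,$$
and is continuous in $(r,x,d)$. A step of size $0$ multiplies $d$ by $\alpha$ and preserves $P(x,d)=x+\alpha\lambda d$. A step of size $r$ from $(x,0)$ gives a state with $P=M_rx$. Following it by many steps of size $0$ leads arbitrarily close to $(M_rx,0)$.

Call a finite list of step sizes a *word*. The set of states from which some word leads to $H(P)>h$ is open. It contains $(x,0)$ if $H(x)>h$, and it contains $(x,0)$ whenever it contains some $(M_rx,0)$. By Step 2 it contains $\Lambda\times\{0\}$. Hence there are compact sets $N_1,\dots,N_q$, whose interiors cover $\Lambda\times\{0\}$, and words $W_1,\dots,W_q$, such that $W_i$ leads from every state in $N_i$ to $H(P)>h$.

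For a small $\delta\in(0,1-\alpha)$, put
$$V=\{(x,d):H(x)\ge h,\ \|d\|\le\delta(1+\|x\|)\}.$$
We show that every state of $V$ is returned to $V$ by one of finitely many nonempty words with positive entries.

The point $Q_rw$ is continuous in $(r,w,z)$, by the argument of Lemma 2.5, and is homogeneous in $(w,z)$. Dividing $(w,z)$ by $1+\|w\|$ and using compactness, we obtain
$$\|Q_rw-w\|\le\varepsilon(r)(1+\|w\|),\qquad\varepsilon(r)\to0\ \text{ as }r\to0.$$
Since $\alpha(1+\delta)<1$, we can choose $r_*>0$ with $\alpha\delta+2\varepsilon(r_*)\le\delta/(1+\delta)$. A step of size $r_*$ from $(x,d)\in V$ then gives $\|d^+\|\le\frac{\delta}{1+\delta}(1+\|x\|)$. Consequently
$$1+\|x\|\le(1+\delta)(1+\|x^+\|),\qquad\|d^+\|\le\delta(1+\|x^+\|).$$
If $H(x^+)\ge h$, this single step returns to $V$.

Otherwise $x^+$ lies in the bounded set $\{H<h\}$, and the segment $[x,x^+]$ meets $\Lambda$. Then $(x,d)$ is within $c\delta$ of $\Lambda\times\{0\}$. So it belongs to some $N_i$, provided that $\delta$ was chosen small enough. In this case we use $W_i$ instead of $r_*$, after two modifications:

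1. Append so many zeros that the word ends with $H(x)>h$ and $\|d\|<\delta$ from every state of $N_i$.
2. Replace all zeros by a positive number so small that these strict inequalities persist on the compact set $N_i$.

This proves the assertion about $V$.

Start with $x_0=x_1$ and $H(x_1)\ge h$, and concatenate the resulting words. The sequence $\{r_n\}$ takes finitely many positive values, and $H(x_n)\ge h$ infinitely often.

If $\{x_n\}$ converged weakly, it would converge in $F$ to a point $x$ with $H(x)\ge h$. Then $w_n\to x$, and $Q_rx=x$ for a value $r$ which occurs infinitely often. By (4), $x=z$. This contradicts $H(z)<0$ and completes the proof. ∎

The preceding proof chooses the step sizes. In $L_p$ this freedom is unnecessary.

**Theorem 3.2.** *Let $1<p<\infty$, $p\ne2$, $\alpha\in(0,1)$, $\beta\in[0,1)$ and $r>0$.*

*(a) There are $d\in\mathbb N$ and a single-valued, Lipschitz, strongly monotone operator $S$ on $\ell_p^d$ for which (3), with $C=\ell_p^d$ and $r_n\equiv r$, has a nonconstant periodic orbit.*

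*(b) Let $E$ be a smooth, strictly convex and reflexive space in which $\ell_p$ is finitely representable. There are a finite-dimensional subspace $C$ and a maximal monotone operator $S$, with domain $C$ and exactly one zero, for which (3) with $r_n\equiv r$ has a nonconstant periodic orbit.*

**Proof.** We first work with real sequences. Let $j(t)=|t|^{p-1}\operatorname{sgn}t$. For $\xi=(\xi_t)_{t\in\mathbb Z}$, define
$$\omega_t=\xi_t+\alpha(\xi_t-\xi_{t-1}),\qquad a_t=\frac{j(\omega_t)-j(\xi_{t+1})}{1-\beta},\qquad\eta_t=j^{-1}\big(j(\omega_t)-a_t\big).$$
The pair $(a_t,\eta_t)$ depends only on $\xi_{t-1},\xi_t,\xi_{t+1}$. It equals $(0,\xi_t)$ when these three numbers coincide. For integers $s\ge1$, put
$$q_s(\xi)=\sum_t(a_{t+s}-a_t)(\eta_{t+s}-\eta_t)=\sum_ta_t(2\eta_t-\eta_{t+s}-\eta_{t-s}).\tag{13}$$
The sum is over $\mathbb Z$ if $\xi$ is constant near $+\infty$ and near $-\infty$. It is over the period $N$ if $\xi$ is $N$-periodic. Multiplying $\xi$ by $k>0$ multiplies $q_s$ by $k^p$.

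We construct one periodic sequence for which $q_s$ is positive at small lags $s$, and another for which it is very large at large lags.

*Step 1. There are $c_1,c_2>0$ with the following property. For every $s_0$ and all large $N$, some nonconstant $N$-periodic sequence satisfies $q_s\ge c_1$ for $1\le s\le s_0$ and $q_s\ge-c_2$ for all $s$.*

Let $X:\mathbb R\to[1,2]$ be smooth, monotone and nonconstant, and constant on $(-\infty,0]$ and on $[1,\infty)$. Take $X$ nonincreasing if $p>2$ and nondecreasing if $p<2$. Put $U=j\circ X$ and $\kappa=(1-\alpha)/(1-\beta)$.

For small $\varepsilon>0$ let $\xi_t=X(t\varepsilon)$. Since $j$ and $j^{-1}$ are smooth on $(0,\infty)$, Taylor's formula gives $a_t=A_\varepsilon(t\varepsilon)$ and $\eta_t=Y_\varepsilon(t\varepsilon)$, where
$$A_\varepsilon=\varepsilon\big(-\kappa U'+O(\varepsilon)\big),\qquad Y_\varepsilon=X+O(\varepsilon).\tag{14}$$
The remainders are estimated in $C^1(\mathbb R)$, and $A_\varepsilon$ vanishes outside $[-1,2]$.

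Write $\sigma=s\varepsilon$, $m=\min\{\sigma,1\}$ and $X_\sigma=X(\cdot+\sigma)$, and let
$$f=-\kappa\,\big(U'(\cdot+\sigma)-U'\big)(X_\sigma-X).$$
The term with index $t$ in the first sum of (13) is $\varepsilon(f(t\varepsilon)+O(\varepsilon m^2))$. Both this term and $f(t\varepsilon)$ vanish unless $t\varepsilon$ or $t\varepsilon+\sigma$ belongs to $[-1,2]$. Moreover $f'=O(m^2)$. Comparing the sum with an integral, we get
$$q_s(\xi)=\int_{\mathbb R}f+O(\varepsilon m^2),\tag{15}$$
uniformly in $s$.

Let $B(u,v)=j(u)-j(v)-j'(v)(u-v)$. Direct differentiation shows that
$$\frac f\kappa+\frac12\Big[(X_\sigma-X)\big(j(X_\sigma)-j(X)\big)\Big]'=-\frac12\Big[B(X,X_\sigma)X_\sigma'+B(X_\sigma,X)X'\Big].$$
The differentiated expression vanishes near $\pm\infty$. On $[1,2]^2$, the function $B(u,v)$ has the sign of $p-2$ and modulus at least a constant times $(u-v)^2$. The derivative $X'$ has the opposite sign. Hence, for some $c>0$,
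$$\int f\ge c\int(X_\sigma-X)^2|X'|.$$
The last integral is nondecreasing in $\sigma$, and its quotient by $\sigma^2$ tends to $\int|X'|^3>0$ as $\sigma\to0$. So it is at least a positive constant times $m^2$. Since $m\ge\varepsilon$, (15) shows that we can fix a small $\varepsilon$ and $c_1>0$ with
$$q_s(\xi)\ge2c_1\quad\text{for all }s\ge1.$$

This sequence passes from $X(0)$ to $X(1)$. We return along $\tilde\xi_t=X(1-t\varepsilon')$, where $\varepsilon'$ is much smaller. The expansions (14), applied to $X(1-\cdot)$, bound $\sum_t|\tilde a_t|$ and $\sup_t|\tilde\eta_t|$ independently of $\varepsilon'$. They also give $|\tilde\eta_{t+s}-\tilde\eta_t|=O(s\varepsilon')$. By (13), $q_s(\tilde\xi)=O(s\varepsilon')$. Choose $\varepsilon'$ so that $|q_s(\tilde\xi)|\le c_1$ for $s\le s_0$.

For large $N$, join the two transitions into an $N$-periodic sequence, separating them by constant stretches longer than $s_0+2$. For $s\le s_0$, its $q_s$ equals $q_s(\xi)+q_s(\tilde\xi)\ge c_1$. For every $s$, its $q_s$ is bounded in modulus by $4\sup|\eta_t|\sum|a_t|$. This is at most a constant $c_2$ independent of $s_0$ and $N$.

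*Step 2. For every $L>0$ there is $s_0$ with the following property. For all large $N$, some $N$-periodic sequence satisfies $q_s\ge-1$ for $1\le s\le N/2$ and $q_s\ge L$ for $s_0\le s\le N/2$.*

Let $\xi^\circ$ be the sequence $\dots,0,1,0,1,\dots$, with associated pairs $(a_t^\circ,\eta_t^\circ)$. Then
$$\nu:=a^\circ_t+a^\circ_{t+1}=\frac{(1+\alpha)^{p-1}-\alpha^{p-1}-1}{1-\beta}\ne0,\tag{16}$$
because $\alpha>0$ and $p\ne2$. This is the only place where positivity of $\alpha$ is used.

Take $b\in\mathbb R$ with $b\nu<0$, and let $T=\{1,\dots,2k\}$. Put $\xi_t=\xi_t^\circ$ on $T$ and $\xi_t=b$ elsewhere. Apart from the four indices $0,1,2k,2k+1$, the pair $(a_t,\eta_t)$ equals $(a^\circ_t,\eta^\circ_t)$ on $T$ and $(0,b)$ off $T$. The exceptional indices affect $q_s$ by an amount bounded independently of $k$ and $s$. Therefore
$$q_s(\xi)\ge-b\sum_{t\in T,\ t+s\notin T}a_t^\circ\;-\;b\sum_{t\in T,\ t-s\notin T}a_t^\circ\;-\;c_3k-c(b),$$
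where $c_3$ is independent of $b,k,s$, and $c(b)$ is independent of $k,s$.

Each sum runs over $\min\{s,2k\}$ consecutive indices. By (16), after increasing $c(b)$,
$$q_s(\xi)\ge|b\nu|\min\{s,2k\}-c_3k-c(b).$$
Choose $b$ with $2|b\nu|\ge(L+1)(c_3+1)$, and then $k\ge c(b)$. It follows that $q_s\ge-(c_3+1)k$ for all $s$, and $q_s\ge L(c_3+1)k$ for $s\ge2k$.

Rescale $\xi$ so that $q_s$ is divided by $(c_3+1)k$, and put $s_0=2k$. Repeating the block $T$ with period $N>4k+4$ does not change $q_s$ for $s\le N/2$. This proves Step 2.

*Step 3. A cycle in $\ell_p^d$.*

Apply Step 2 with $L=4c_2/c_1$, and then Step 1 with the resulting $s_0$, using a common large $N$. Let $\xi^1$ be the sequence from Step 1. Let $\xi^2$ be the sequence from Step 2, rescaled so that $q_s$ is multiplied by $c_1/2$. Then $q_s(\xi^1)+q_s(\xi^2)$ is at least $c_1/2$ for $s\le s_0$, and at least $c_2$ for $s_0\le s\le N/2$. Since $q_s=q_{N-s}$,
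$$q_s(\xi^1)+q_s(\xi^2)>0\quad(1\le s\le N-1).\tag{17}$$

Let $d=2N+1$ and $M>0$. Define a nonconstant $N$-periodic sequence in $\ell_p^d$ by
$$x_n=\big(M,\ \xi^1_{n+1},\dots,\xi^1_{n+N},\ \xi^2_{n+1},\dots,\xi^2_{n+N}\big),$$
and put
$$w_n=x_n+\alpha(x_n-x_{n-1}),\qquad a_n^*=\frac{Jw_n-Jx_{n+1}}{1-\beta},\qquad y_n=J^{-1}(Jw_n-a^*_n).\tag{18}$$
Here $Jx=\|x\|^{2-p}j(x)$, with $j$ applied to each coordinate.

The cyclic shift of both blocks commutes with $J$ and sends $x_n$ to $x_{n+1}$. So the first coordinate of $y_n$ does not depend on $n$.

As $M\to\infty$, the vectors $x_n/M$ and $w_n/M$ tend to the first unit vector. By (18), so does $y_n/M$. Thus the three norms are $M(1+o(1))$. It follows that the last $2N$ coordinates of $M^{p-2}a_n^*$ and of $y_n$ tend to the corresponding numbers $a_{n+i}$ and $\eta_{n+i}$ of $\xi^1$ and $\xi^2$. Hence
$$M^{p-2}\langle y_{n+s}-y_n,\,a^*_{n+s}-a^*_n\rangle\longrightarrow q_s(\xi^1)+q_s(\xi^2).$$
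By (17), we can fix $M$ so that
$$\langle y_n-y_m,\,a_n^*-a_m^*\rangle>0\quad\text{whenever }n\not\equiv m\pmod N.\tag{19}$$

Lemma 2.6 gives a Lipschitz, strongly monotone map $A$ with $Ay_n=a_n^*/r$. By (18), $Jy_n+rAy_n=Jw_n$ and $Jw_n-(1-\beta)rAy_n=Jx_{n+1}$. So $x_{n+1}=Q_rw_n$ by (4), which proves (a).

*Step 4. Passage to $E$.*

By finite representability, there are norms on $\mathbb R^d$, each isometric to a subspace of $E$, which converge to $\|\cdot\|_p$ uniformly on bounded sets. Their dual norms converge as well. By Remark 2.1 and Lemma 2.4, their duality mappings and the inverses of these converge uniformly on bounded sets.

Keep the vectors $x_n$, and define $a_n^*$ and $y_n$ by (18) in one of these norms. The finitely many strict inequalities (19) persist when the norm is close enough to $\|\cdot\|_p$. Lemmas 2.6 and 2.5 now give (b). This completes the proof. ∎

**Corollary 3.3.** *For a smooth, strictly convex and reflexive real Banach space $E$, the following are equivalent.*

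*(i) $E$ is a Hilbert space.*

*(ii) There is $\alpha\in(0,1)$ such that every sequence satisfying (1) converges weakly, whenever $S$ is maximal monotone, $S^{-1}0\ne\emptyset$ and $0<\inf r_n\le\sup r_n<\infty$.*

*(iii) The property in (ii) holds for every $\alpha\in(0,1/3)$.*

**Proof.** Lemma 2.2 gives (i)⇒(iii), and (iii)⇒(ii) is immediate. Theorem 3.1 with $\beta=0$ gives (ii)⇒(i). ∎

**Corollary 3.4.** *Let $E$ be infinite-dimensional, smooth and uniformly convex, with $p_E<2$ or $q_E>2$. Then the conclusion of Theorem 3.2(b) holds for all $\alpha\in(0,1)$, $\beta\in[0,1)$ and $r>0$. It also holds for infinite-dimensional $L_p$, $1<p<\infty$, $p\ne2$, under every equivalent smooth and strictly convex norm.*

**Proof.** Neither $\ell_1$ nor $\ell_\infty$ is finitely representable in a uniformly convex space. So Lemma 2.3 supplies an exponent in $(1,\infty)\setminus\{2\}$ to which Theorem 3.2 applies. Type and cotype are unchanged by renorming, and for $L_p$ one of the two indices equals $p$. ∎

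## 4. Application

### 4.1. Generalized mixed equilibrium problems

Let $F$ and $A$ be as in either proof of Section 3. Take $C=F$, $\Psi\equiv0$, $\varphi\equiv0$ and $\Phi=\iota\circ A$, where $\iota:F^*\to E^*$ is a linear right inverse of restriction. Then $\Phi$ is Lipschitz and monotone, and the equilibrium problem has exactly one solution. Its resolvent $v=T_rw$ is defined by
$$\langle y-v,\Phi v\rangle+\tfrac1r\langle y-v,Jv-Jw\rangle\ge0,\quad\forall y\in C,$$
so $T_r=J_r$. Hence both theorems, with $\beta=0$, also apply to the iteration $x_{n+1}=T_{r_n}(x_n+\alpha(x_n-x_{n-1}))$ for equilibrium problems and variational inequalities.

### 4.2. Stable cycles and Halpern regularization

The cycle of Theorem 3.2 can be made stable under perturbations.

**Corollary 4.1.** *Let $1<p<\infty$, $p\ne2$, $\alpha\in(0,1)$ and $r>0$. There are a maximal monotone, strongly monotone operator $S$ on some $\ell_p^d$, a periodic sequence $\{\bar x_n\}$ and $\delta>0$ with the following property. Suppose that $|\alpha_n-\alpha|\le\delta$, $|r_n-r|\le\delta$, $\|x_i-\bar x_i\|\le\delta$ for $i=0,1$, and*
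$$\big\|x_{n+1}-J_{r_n}\big(x_n+\alpha_n(x_n-x_{n-1})\big)\big\|\le\delta\quad(n\ge1).$$
*Then $\|x_n-\bar x_n\|\le\delta$ for all $n$, and $\{x_n\}$ does not converge.*

**Proof.** Let $\{\bar x_n\}$ be the cycle of Theorem 3.2(a) for $\beta=0$, so that $y_n=\bar x_{n+1}$ in (18). By (19), for small $\varepsilon>0$ the set
$$\{(y_n,\ a_n^*/r+e-\varepsilon y_n):n\in\mathbb Z,\ |e|\le\varepsilon\}\subset\mathbb R^d\times\mathbb R^d$$
is monotone. Let $B$ be a maximal monotone extension, and put $S=B+\varepsilon I$. Then $Sy_n$ contains a ball around $a_n^*/r$.

Therefore $J_{r'}w=\bar x_{n+1}$ for all $(r',w)$ close to $(r,\ \bar x_n+\alpha(\bar x_n-\bar x_{n-1}))$. For small $\delta$, induction gives $\|x_n-\bar x_n\|\le\delta$. Taking $2\delta$ smaller than the diameter of the cycle excludes convergence. ∎

In particular, adding this inertial term to the Halpern-type method of Kohsaka and Takahashi [21] gives
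$$x_{n+1}=J^{-1}(\gamma_nJu+(1-\gamma_n)JJ_rw_n),$$
which fails for this operator on an open set of initial pairs. This holds for any fixed anchor $u$, provided that $\gamma_n\ge0$ and $\sup\gamma_n$ is small enough.

### 4.3. The role of the hybrid step

The usual hybrid argument repairs the examples of Section 3 without changing their parameters. In $F$, put $C_1=F$ and
$$C_{n+1}=\{y\in C_n:\phi(y,Q_{r_n}w_n)\le\phi(y,w_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0.$$
The zero of $A$ belongs to every $C_n$, so the projections onto these nested sets converge to a point $x$. Then $w_n\to x$, and
$$\phi(x_{n+1},Q_{r_n}w_n)\le\phi(x_{n+1},w_n)\to0.$$
Since $\inf r_n>0$, formula (4) gives $Ax=0$. Thus on these problems the scheme converges with the hybrid step and can fail without it.

## 5. Conclusion

Among smooth, strictly convex and reflexive Banach spaces, the theorem of Alvarez and Attouch holds exactly in Hilbert spaces. Lowering the bound $1/3$ to any other positive number does not change this. In infinite-dimensional $L_p$, $p\ne2$, the failure persists with constant step sizes, under relaxation, and under every equivalent smooth and strictly convex norm. So a convergence theorem covering these step sizes and all maximal monotone operators needs some safeguard for the inertial term, such as the hybrid step of [8, 9, 10].

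Our examples have bounded step sizes, so they do not address the condition $r_n\to\infty$ imposed in [10]. They also do not address vanishing inertia, extrapolation in the dual space, or the special case of subdifferential operators. The dimension in Theorem 3.2 depends on $\alpha$. We have not decided whether small inertia with constant steps is safe in a fixed finite-dimensional non-Euclidean space, or in some non-Hilbert space with $p_E=q_E=2$.

## References

[1] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods", USSR Comput. Math. Math. Phys. **4** (1964) 1.

[2] E. Blum & W. Oettli, "From optimization and variational inequalities to equilibrium problems", Math. Student **63** (1994) 123.

[3] B. Martinet, "Régularisation d'inéquations variationnelles par approximations successives", Rev. Française Informat. Recherche Opérationnelle **4** (1970) 154.

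[4] R. T. Rockafellar, "Monotone operators and the proximal point algorithm", SIAM J. Control Optim. **14** (1976) 877.

[5] F. Alvarez & H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping", Set-Valued Anal. **9** (2001) 3.

[6] H. Attouch & A. Cabot, "Convergence of a relaxed inertial proximal algorithm for maximally monotone operators", Math. Program. **184** (2020) 243.

[7] S. Kamimura, F. Kohsaka & W. Takahashi, "Weak and strong convergence theorems for maximal monotone operators in a Banach space", Set-Valued Anal. **12** (2004) 417.

[8] C. E. Chidume, S. I. Ikechukwu & A. Adamu, "Inertial algorithm for approximating a common fixed point for a countable family of relatively nonexpansive maps", Fixed Point Theory Appl. (2018), Article 9.

[9] C. E. Chidume, P. Kumam & A. Adamu, "A hybrid inertial algorithm for approximating solution of convex feasibility problems with applications", Fixed Point Theory Appl. (2020), Article 12.

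[10] L. Umar, T. M. Kabir & I. U. Haruna, "An inertial algorithm of generalized f-projection for maximal monotone operators and generalized mixed equilibrium problems in Banach spaces", African Scientific Reports **1** (2022) 32.

[11] J. J. Maulén, I. Fierro & J. Peypouquet, "Inertial Krasnoselskii–Mann iterations", arXiv:2210.03791.

[12] L. Lessard, B. Recht & A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints", SIAM J. Optim. **26** (2016) 57.

[13] B. Goujaud, A. Taylor & A. Dieuleveut, "Provable non-accelerations of the heavy-ball method", arXiv:2307.11291.

[14] Y. I. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications", in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Marcel Dekker, New York (1996).

[15] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators", Trans. Amer. Math. Soc. **149** (1970) 75.

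[16] P. Jordan & J. von Neumann, "On inner products in linear, metric spaces", Ann. of Math. **36** (1935) 719.

[17] B. Maurey & G. Pisier, "Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach", Studia Math. **58** (1976) 45.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press (1970).

[19] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space", Duke Math. J. **29** (1962) 341.

[20] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen", Fund. Math. **22** (1934) 77.

[21] F. Kohsaka & W. Takahashi, "Strong convergence of an iterative sequence for maximal monotone operators in a Banach space", Abstr. Appl. Anal. **2004** (2004) 239.
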